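# An Exact Convergence Condition for a Self-adaptive Trust Region Method with Line Search and Ill-conditioned Positive Definite Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how ill-conditioned the model matrices may become in a trust region method that uses the radius $\mu_k\|B_k^{-1}g_k\|$ and searches along rejected steps. The objective is bounded below with Lipschitz gradient, the acceptance threshold is positive, and the eigenvalues of $B_k$ lie in $[1/m_k,M_k]$, where $M_k,m_k\ge1$ are nondecreasing. If each step attains the Cauchy decrease and a fixed fraction of the optimal model decrease, then $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum 1/(M_k\sqrt{m_k})=\infty$. We also give matching upper and lower complexity bounds. For bounded $M_k$, the exponent $1/2$ becomes $2/3$ if only the Cauchy decrease is required, or if the radius is $\mu_k\|g_k\|\|B_k^{-1}\|$. The lower bounds hold on convex quadratics in two or three variables.

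**Keywords**—unconstrained optimization; trust region method; self-adaptive radius; line search; ill-conditioning; worst-case complexity

## I. INTRODUCTION

Let $f:R^n\to R$ be bounded below with a Lipschitz continuous gradient. The problem to be solved is

$$\min_{x\in R^n} f(x). \tag{1}$$

Our notation is the following.

- $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $A\preceq B$ means that $B-A$ is positive semidefinite.
- $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $f_{\inf}=\inf f$.
- $B_k$ is a symmetric model matrix with eigenvalues in $[1/m_k,M_k]$, where $M_k,m_k\ge1$ are nondecreasing.

A trust region method obtains its trial step $s_k$ from

$$\min\ q_k(s)=g_k^Ts+\tfrac12 s^TB_ks\quad\text{s.t.}\quad\|s\|\le\Delta_k. \tag{2}$$

The step is judged by the ratio $r_k=(f_k-f(x_k+s_k))/P_k$, where $P_k=-q_k(s_k)$ is the predicted reduction.

With the classical radius update, small eigenvalues of $B_k$ do no harm. Powell [2] proved $\liminf\|g_k\|=0$ under $\sum1/M_k=\infty$. Grapiglia et al. [3] extended this to other step size controls, and Diouane et al. [4] found the sharp complexity when $M_k$ grows like a power of $k$. For a Wolfe line search along $-B_k^{-1}g_k$, small eigenvalues do matter. Zoutendijk's theorem [5] and the Kantorovich inequality give the sufficient condition $\sum1/(M_km_k)=\infty$. Such methods can fail when their directions become nearly orthogonal to the gradient [6], [7].

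Several methods compute the radius from the model. Zhang et al. [8] and Sang and Sun [9] use multiples of $\|g_k\|\|B_k^{-1}\|$, and the family of Shi and Guo [10] includes the length of the quasi-Newton step. Feng [1] takes

$$\Delta_k=\mu_k\|B_k^{-1}g_k\|. \tag{3}$$

Following Nocedal and Yuan [11], that method searches along a rejected step instead of solving (2) again. The recent general theory of radius updates by Rieussec and Bastin [12] requires the radius to contract after a rejection. It does not cover (3), because a new matrix can enlarge the radius while $\mu_k$ decreases.

We ask whether this hybrid tolerates small eigenvalues as a trust region method does, or only as a line search method does. For accurately solved subproblems and a positive acceptance threshold, it lies halfway between the two. The necessary and sufficient condition is

$$\sum_k\frac1{M_k\sqrt{m_k}}=\infty, \tag{4}$$

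and its terms are the geometric means of the terms of the two classical series. Thus, for bounded $B_k$, the growth $m_k=k^b$ is safe exactly when $b\le2$. In particular, Theorem 1 of [1], which asserts convergence with no bound on $B_k^{-1}$, is false as stated.

We prove (4) as one case of a result for a family of radii. For bounded $B_k$ the threshold drops to $b\le3/2$ with the radius of [8], [9]. It also drops to $3/2$ if only the Cauchy decrease is required. So the accuracy of the subproblem solution affects even first-order convergence, which it does not do in Powell's theory. To our knowledge, no sharp condition on $\|B_k^{-1}\|$ was previously known for these radii.

## II. ADAPTIVE TRUST REGION METHOD

For $0<p<\infty$ define

$$\chi_p(B,g)=\|g\|^{1-1/p}\|B^{-p}g\|^{1/p},\qquad \chi_\infty(B,g)=\|g\|\|B^{-1}\|.$$

The choice $p=1$ gives (3). For every $p$ we have $\|g_k\|/M_k\le\chi_p(B_k,g_k)\le m_k\|g_k\|$.

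As in [1], a rejected step is followed by the larger step-size line search of Shi and Shen [13]. Put $h_k=-g_k^Ts_k/s_k^TB_ks_k$. The step size $\lambda_k$ is the first of $h_k,\beta h_k,\beta^2h_k,\dots$ that satisfies

$$f(x_k+\lambda_ks_k)-f_k\le\rho\,q_k(\lambda_ks_k). \tag{5}$$

**Algorithm 1.**

*Step 1.* Choose $x_0$, $\mu_0>0$, $p\in(0,\infty]$, $\rho,\beta,c_1,c_3\in(0,1)$, $c_2>1$ and $0<\eta_1<\eta_2<1$. Set $k=0$.

*Step 2.* If $g_k=0$, stop. Otherwise choose $B_k$ and set $\Delta_k=\mu_k\chi_p(B_k,g_k)$.

*Step 3.* Compute an approximate solution $s_k$ of (2) and the ratio $r_k$.

*Step 4.* If $r_k\ge\eta_1$, set $x_{k+1}=x_k+s_k$. In this case set $\mu_{k+1}=c_2\mu_k$ if $r_k>\eta_2$ and $\|s_k\|\ge c_3\Delta_k$, and $\mu_{k+1}=\mu_k$ otherwise.

*Step 5.* If $r_k<\eta_1$, set $x_{k+1}=x_k+\lambda_ks_k$ by (5), and set $\mu_{k+1}=c_1\mu_k$.

*Step 6.* Increase $k$ by one and return to Step 2.

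We consider two levels of accuracy in Step 3. Let $P_k^*$ be the largest predicted reduction available in (2).

**(C)** $\|s_k\|\le\Delta_k$, and $q_k(s_k)\le q_k(-tg_k)$ for all $0\le t\le\Delta_k/\|g_k\|$.

**(S)** Condition (C) holds, and $P_k\ge\tau P_k^*$ for a fixed $\tau\in(0,1]$.

**Note.** (i) The exact solution of (2) satisfies (S). By [5, Theorem 4.1], it has the form

$$s^*=-(B_k+\nu I)^{-1}g_k,\qquad \nu\ge0,\qquad \nu(\Delta_k-\|s^*\|)=0. \tag{6}$$

The truncated conjugate gradient method, run until it reaches the boundary or the minimizer, satisfies (S) with $\tau=1/2$ [14].

(ii) Positive definiteness of $B_k$ ensures that $h_k$ is defined and positive.

(iii) The value $\eta_1=0$, permitted in [1], has to be excluded. With $f=x^2/2$, $B_k=1/2$ and $\mu_0=1$, it gives $x_{k+1}=-x_k$ for all $k$.

## III. CONVERGENCE OF ALGORITHM 1

We suppose that the algorithm does not stop, and we make two assumptions.

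**A1:** $f$ is bounded below, and $\|g(x)-g(y)\|\le\|x-y\|$ for all $x,y$.

**A2:** $m_k^{-1}I\preceq B_k\preceq M_kI$, where $M_k,m_k\ge1$ are nondecreasing.

Taking the Lipschitz constant to be $1$ loses nothing, since dividing $f$ and $B_k$ by a constant does not change the iterates.

Under (S), put $\theta=2p/(3p+1)$, with $\theta=2/3$ for $p=\infty$. If only (C) is assumed, put $\theta=2/3$ for every $p$. Define

$$w_k=\min\Big\{\frac1{M_k},\ \max\Big\{\frac1{(M_k^2m_k)^{\theta}},\ \frac1{M_km_k}\Big\}\Big\},\qquad W_N=\sum_{k<N}w_k. \tag{7}$$

The sequence $w_k$ is nonincreasing. For $\theta=1/2$ it equals $1/(M_k\sqrt{m_k})$. For bounded $M_k$ it is of the order of $m_k^{-\theta}$. We also write

$$\bar\mu_k=M_kw_k\le1,\qquad a_k=\frac{f_k-f_{k+1}}{\|g_k\|^2},\qquad \kappa=\min\{1-\eta_2,\,1-c_3\}.$$

The letters $c$ and $C$ denote positive constants that depend only on $p,\tau,\rho,\beta,\eta_1,\eta_2,c_1,c_2,c_3$. Their values may change from line to line. We drop the index $k$ when it is fixed.

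The first two lemmas are standard estimates.

**Lemma 1.** *Suppose that A1, A2 and (C) hold. Then*

$$P_k\ge\frac{\|g_k\|}2\min\Big\{\Delta_k,\frac{\|g_k\|}{M_k}\Big\}\ge\frac{\min\{\mu_k,1\}}{2M_k}\|g_k\|^2. \tag{8}$$

*If $r_k\le\eta_2$ or $\|s_k\|<c_3\Delta_k$, then*

$$\Delta_k\ge\frac{\kappa\|g_k\|}{M_k},\qquad P_k\ge\frac{\kappa\|g_k\|^2}{2M_k}. \tag{9}$$

*Proof.* By (C), $P\ge t\|g\|-Mt^2/2$ for $0\le t\le\Delta$. Together with $\Delta\ge\mu\|g\|/M$, this gives (8).

For (9) it suffices to bound $\Delta$, and we may assume $\Delta\le\|g\|/M$. If $r\le\eta_2$, then A1 and $B\succeq0$ give

$$(1-\eta_2)\tfrac12\|g\|\Delta\le(1-\eta_2)P\le f(x+s)-f(x)-q(s)\le\tfrac12\Delta^2.$$

Hence $\Delta\ge(1-\eta_2)\|g\|$. If $\|s\|<c_3\Delta$, then $c_3\Delta\|g\|>P\ge\Delta\|g\|-M\Delta^2/2$, and so $\Delta>2(1-c_3)\|g\|/M$. ∎

**Lemma 2.** *Suppose that A1, A2 and (C) hold and that $s_k$ is rejected. Then the line search terminates, and*

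$$f_k-f_{k+1}\ge\rho\min\Big\{P_k,\ \beta(1-\rho)\frac{(g_k^Ts_k)^2}{\|s_k\|^2}\Big\}.$$

*Proof.* Put $D=-g^Ts\ge P>0$. We have $f(x+\lambda s)-f(x)\le-\lambda D+\lambda^2\|s\|^2/2$ and $q(\lambda s)\ge-\lambda D$. Thus (5) holds whenever $0<\lambda\le2(1-\rho)D/\|s\|^2$, and

$$\lambda_k\ge\min\{h,\ 2\beta(1-\rho)D/\|s\|^2\}.$$

Since $\lambda_k\le h$, (5) gives $f_k-f_{k+1}\ge\rho\lambda_kD/2$. Finally, $hD/2=-\min_tq(ts)\ge P$. ∎

The next lemma shows that a rejection makes good progress unless $\mu_k$ is large compared with $\bar\mu_k$.

**Lemma 3.** *Suppose that A1 and A2 hold, together with (S) or (C) and the corresponding $\theta$. If $s_k$ is rejected and $\mu_k<\bar\mu_k/c_1$, then $a_k\ge cw_k$.*

*Proof.* Divide $g,s,\Delta$ by $\|g_k\|$ and $P,P^*$ by $\|g_k\|^2$, so that $\|g\|=1$. If only (C) is assumed, read $\tau=1$ and $1/p=0$ in the formulas below. Put

$$Q=P/\tau,\qquad\gamma=\max\{Q/\Delta,\ \sqrt{Q/m}\}.$$

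Again let $D=-g^Ts$. We have $D\ge\tau Q$, $\|s\|\le\Delta$ and $D\ge s^TBs/2\ge\|s\|^2/(2m)$. Therefore $D^2/\|s\|^2\ge\tau^2\gamma^2/2$. Also $Q\ge P\ge\kappa/(2M)\ge\kappa w/2$ by (9). In view of Lemma 2, it remains to prove $\gamma^2\ge cw$.

We first show that

$$\Delta\le C\mu\,(m\gamma^{1/p}+Q). \tag{10}$$

For $1/p=0$ this follows from $\Delta\le\mu m$. Otherwise (S) holds, and (6) gives

$$Q\ge P^*=\tfrac12g^T(B+\nu I)^{-1}g+\tfrac12\nu\Delta^2.$$

Hence $\nu\le\Lambda:=2Q/\Delta^2$. Let $b_i$ be the eigenvalues of $B$, and let $\pi_i$ be the squared coordinates of $g$ in an orthonormal eigenbasis. Then

$$\sum_i\pi_i=1,\qquad\sum_i\frac{\pi_i}{b_i+\Lambda}\le2Q,\qquad(\Delta/\mu)^{2p}=\sum_i\pi_ib_i^{-2p}.$$

(i) If $p\ge1/2$, then $b_i^{-2p}(b_i+\Lambda)\le m^{2p}(1/m+\Lambda)$. So

$$(\Delta/\mu)^{2p}\le2Qm^{2p}(1/m+\Lambda)\le6\gamma^2m^{2p}.$$

(ii) If $p<1/2$, we use

$$\sum_{b_i\le\Lambda}\pi_i\le4\Lambda Q\le8\gamma^2,\qquad\sum_{b_i>\Lambda}\frac{\pi_i}{b_i}\le4Q.$$

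Jensen's inequality then gives $(\Delta/\mu)^{2p}\le8\gamma^2m^{2p}+(4Q)^{2p}$.

This proves (10).

If $w=1/(Mm)$, then $\gamma^2\ge Q/m\ge cw$ and we are done. Otherwise $w\le(M^2m)^{-\theta}$. By (10),

$$Q\le\gamma\Delta\le C\mu m\gamma^{1+1/p}+C\mu\gamma Q,$$

so one of the last two terms is at least $Q/2$. If it is the second, then $\gamma\ge c$ because $\mu<1/c_1$, and $\gamma^2\ge cw$ follows from $w\le1$. If it is the first, then $Q\ge c/M$ and $\mu<Mw/c_1$ give

$$\gamma^{1+1/p}\ge\frac c{M^2mw}\ge c\,w^{1/\theta-1}=c\,w^{(1+1/p)/2}.$$

Again $\gamma^2\ge cw$. ∎

The algorithm does not know $\bar\mu_k$. We now show that its update of $\mu_k$ nevertheless achieves the progress $w_k$ on average. The argument is a weighted, two-sided version of Powell's count of successful and unsuccessful steps [2].

**Theorem 1.** *Suppose that A1 and A2 hold, together with (S) or (C) and the corresponding $\theta$. There is a constant $C_0\ge1$, depending only on $c_1,c_2,\mu_0$, such that*

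$$\sum_{k<N}\frac{f_k-f_{k+1}}{\|g_k\|^2}\ge c\,(W_N-C_0)\qquad\text{for all }N. \tag{11}$$

*Proof.* Call iteration $k$ *corrective* in either of these cases:

- $\mu_{k+1}=c_2\mu_k$ and $\mu_k\le\bar\mu_k/c_2$;
- $\mu_{k+1}=c_1\mu_k$ and $\mu_k\ge\bar\mu_k/c_1$.

Let $G$ be the set of all other indices $k<N$. For $k\in G$ we have $a_k\ge cw_k$. This follows from (8) if $\mu_k$ is increased, from (9) if it is unchanged, and from Lemma 3 if it is decreased. Moreover, $a_k\ge0$ for every $k$.

Let $\alpha_1$ and $\alpha_2$ be the smaller and the larger of $\log c_2$ and $\log(1/c_1)$. Replacing $\mu_k$ by $\mu_{k+1}$ lowers $|\log(\mu_k/\bar\mu_k)|$ by at least $\alpha_1$ at a corrective iteration. At any other iteration it raises this quantity by at most $\alpha_2$.

Put $\Psi_k=w_k|\log(\mu_k/\bar\mu_k)|$. Since $w_{k+1}\le w_k$,

$$\Psi_{k+1}\le w_k\Big|\log\frac{\mu_{k+1}}{\bar\mu_k}\Big|+w_{k+1}\Big|\log\frac{\bar\mu_{k+1}}{\bar\mu_k}\Big|.$$

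By $\log t\le t-1$ and $w_{k+1}\le1/M_{k+1}$, the last term is at most

$$w_{k+1}\log\frac{w_k}{w_{k+1}}+w_{k+1}\log\frac{M_{k+1}}{M_k}\le(w_k-w_{k+1})+\Big(\frac1{M_k}-\frac1{M_{k+1}}\Big).$$

These bounds sum to at most $2$. Also $\Psi_0\le|\log\mu_0|+\bar\mu_0\log(1/\bar\mu_0)\le|\log\mu_0|+1$. Summing over $k<N$, we get

$$0\le\Psi_N\le|\log\mu_0|+3-\alpha_1W_N+(\alpha_1+\alpha_2)\sum_{k\in G}w_k.$$

This yields (11). ∎

We turn to the converse.

**Theorem 2.** *Let $M_k,m_k\ge1$ be any nondecreasing sequences. Let $K=\max\{3600,2^{1/(2p)}\}$, $0<\sigma\le1/5$, and*

$$f(x)=\tfrac12(\sigma\xi_1^2+\xi_2^2+\dots+\xi_n^2),\qquad x=(\xi_1,\dots,\xi_n),\qquad x_0=(1,0,\dots,0).$$

*Consider either of the following settings.*

*(a) $n=2$, $\theta=2p/(3p+1)$, and (2) is solved exactly.*

*(b) $n=3$, $\theta=2/3$, and any step satisfying (C) may be used.*

*Then there are matrices satisfying A2, and admissible steps, for which*

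$$f_N\ge f_0\exp(-5K\sigma W_N)\qquad\text{for all }N. \tag{12}$$

*This remains true if $\mu_k>0$ is chosen by any rule that does not see $B_k$. It also remains true if (5) is replaced by any search along $s_k$ that does not increase $f$.*

*Proof.* We keep the iterates in the $(\xi_1,\xi_2)$-plane. Superscripts denote coordinates. We maintain

$$g^{(1)}>0,\qquad|g^{(2)}|\le g^{(1)}/2, \tag{13}$$

and we choose each $B_k$ so that $a_k\le\min\{1,Kw_k\}$.

*Case 1: $\min\{\mu,1\}\le K\bar\mu$.* Take $B=MI$ and the exact step $s=-tg$, where $t=\min\{\mu,1\}/M\le\min\{1,Kw\}$. Since $\nabla^2f\preceq B$, we have $r\ge1$, and the step is accepted. Convexity gives $a_k\le t$. The coordinates of the gradient are multiplied by $1-t\sigma$ and $1-t$, so (13) persists.

*Case 2: $\min\{\mu,1\}>K\bar\mu$.* Now $Mw<1/K$, so $w$ equals the inner maximum in (7). Put $\gamma=\sqrt w<1/60$. We construct $B$ and a step $s$ in the plane such that

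$$\|s\|\ge\frac{\|g\|}{M\gamma},\qquad0<-g^Ts\le2\gamma\|g\|\|s\|. \tag{14}$$

For this construction we normalize $\|g\|=1$. We shall use two consequences of (7):

$$\gamma^{2/\theta}\ge\frac1{M^2m},\qquad m\gamma\ge\frac1{M\gamma}.$$

In setting (a), choose orthonormal $e_1,e_2$ with $g=\sqrt{1-\gamma^2}\,e_1+\gamma e_2$, and put $B=Me_1e_1^T+m^{-1}e_2e_2^T$. Then $\|B^{-1}g\|\ge m\gamma\ge1/(M\gamma)$. Since $2/\theta=3+1/p$, we also have

$$\Delta\ge\mu m\gamma^{1/p}\ge Mm\gamma^{2+1/p}\ge\frac1{M\gamma}.$$

Hence $\|s\|=\min\{\Delta,\|B^{-1}g\|\}\ge1/(M\gamma)$. By (6), $|e_1^Ts|\le1/M$. Thus $-g^Ts\le1/M+\gamma\|s\|\le2\gamma\|s\|$, which proves (14).

In setting (b), choose $s$ in the plane with $\|s\|=1/(M\gamma)$ and $-g^Ts=2/M$. Then (14) holds. The projection of $g$ on $s^\perp\subset R^3$ has squared length $1-4\gamma^2>1/2$. So there is a unit vector $e\perp s$ with $(e^Tg)^2=1/2$. Put $B=Mee^T+m^{-1}(I-ee^T)$. The step is feasible, because

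$$\Delta\ge2^{-1/(2p)}\mu m\ge Mm\gamma^2\ge\frac1{M\gamma}.$$

Furthermore, $P=2/M-\|s\|^2/(2m)\ge3/(2M)$, whereas no multiple of $g$ reduces the model by more than $1/(2g^TBg)\le1/M$. So (C) holds.

We return to the original scale. In both settings the construction may be reflected in the line spanned by $g$ within the plane. The two resulting directions are

$$s/\|s\|=-\omega\,g/\|g\|\pm\sqrt{1-\omega^2}\,u,$$

where $0<\omega<1/30$ and $u$ is a unit vector of the plane orthogonal to $g$. By (13), $|u^{(2)}|\ge2/\sqrt5$. Hence $|s^{(2)}|\ge\|s\|/2$ for both directions, and the two signs of $s^{(2)}$ are opposite. Choose the direction with $s^{(2)}g^{(2)}\le0$.

For $d=\lambda s$ with $\lambda\ge0$, (14) gives

$$f(x)-f(x+d)\le2\gamma\|g\|\|d\|-\|d\|^2/8. \tag{15}$$

Since $\|s\|\ge\gamma\|g\|/(Mw)>K\gamma\|g\|$, the right side is negative at $d=s$, and the step is rejected. Maximizing the right side gives $a_k\le8w\le\min\{1,Kw\}$.

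By (15), the step $d$ returned by the line search satisfies $\|d\|\le16\gamma\|g\|\le g^{(1)}/3$. The new gradient $g_+$ therefore satisfies

$$|g_+^{(2)}|\le\max\{|g^{(2)}|-\|d\|/2,\ \|d\|\}\le\tfrac12(g^{(1)}-\|d\|)\le\tfrac12g_+^{(1)},$$

and $g_+^{(1)}>0$. So (13) persists in this case too.

Finally, (13) gives $\|g_k\|^2\le\frac52\sigma f_k$. Since $\frac52\sigma a_k\le\frac12$,

$$f_{k+1}\ge(1-\tfrac52\sigma a_k)f_k\ge e^{-5\sigma a_k}f_k\ge e^{-5K\sigma w_k}f_k.$$

This proves (12). ∎

**Corollary 1.** *Fix the sequences $M_k,m_k$. Consider all problems and matrices satisfying A1 and A2, and all steps satisfying (S), or all steps satisfying (C), with the corresponding $\theta$.*

*(i) Every run has $\liminf\|g_k\|=0$ if and only if $\sum w_k=\infty$.*

*(ii) If $W_N\ge2C_0$, the worst-case value of $\min_{k<N}\|g_k\|^2/(f_0-f_{\inf})$ lies between $c/W_N$ and $C/W_N$.*

*(iii) If $\|g(x)\|^2\ge2\sigma(f(x)-f_{\inf})$ for all $x$, then*

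$$f_N-f_{\inf}\le(f_0-f_{\inf})\,e^{-c\sigma(W_N-C_0)}.$$

*For $\sigma\le1/5$, the term $\sigma W_N$ in the exponent is optimal up to a constant factor.*

*Proof.* By (11),

$$c\,(W_N-C_0)\min_{k<N}\|g_k\|^2\le f_0-f_{\inf}.$$

This gives the sufficiency in (i) and the upper bound in (ii). The bound in (iii) follows from (11) and $f_{k+1}-f_{\inf}\le(1-2\sigma a_k)(f_k-f_{\inf})$.

The quadratic of Theorem 2 satisfies $\|g\|^2\ge2\sigma f$. Thus (12) gives the necessity in (i) and the optimality in (iii). Taking $\sigma=1/(5KW_N)$ gives the lower bound in (ii). ∎

For example, take the radius (3), steps satisfying (S), $M_k=(k+1)^a$ and $m_k=(k+1)^b$, where $a,b\ge0$ and $a+b/2<1$. The worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ then has the exact order $\varepsilon^{-2/(1-a-b/2)}$. For $b=0$ this is the exponent found in [4] for the classical radius.

With $p=1$, $M_k=1$ and $m_k=(k+1)^3$, Theorem 2(a) gives a run with $B_0=I$ and $\inf\|g_k\|>0$ that satisfies the hypotheses of Theorem 1 of [1]. The proof in [1] infers $\Delta_k\to0$ from $\mu_k\to0$, and this inference needs control of $\|B_k^{-1}g_k\|$.

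One might hope that quasi-Newton matrices escape the lower bound. The secant equation alone does not help.

**Theorem 3.** *Let $p=1$, let (2) be solved exactly, and let $M_k=1$. Let $m_k\ge4$ be nondecreasing with $\sum m_k^{-1/2}<\infty$. Take*

$$f=\tfrac12x^TAx,\qquad A=\mathrm{diag}(1,\tfrac12,\tfrac14),\qquad x_0=(1,1,1).$$

*For every sufficiently small $\mu_0$, there are matrices satisfying A2 and $B_{k+1}(x_{k+1}-x_k)=g_{k+1}-g_k$ for which $\inf\|g_k\|>0$.*

*Proof.* Let $U$ be a closed ball about $x_0$ on which $g$ is neither zero nor an eigenvector of $A$. Put $d_k=x_{k+1}-x_k$ and $y_k=Ad_k$. We choose $k_0\ge1$ large and then $\mu_0$ small. We show by induction that $x_k\in U$, and that the angle between the lines spanned by $y_{k-1}$ and $g_k$ is bounded below by a positive constant. This constant, and those in the $O(\cdot)$ terms, depend only on $U$.

*Case 1: $k<k_0$ or $\mu_k\le20w_k$.* Then $\mu_k$ is small. Take $B_k=A$, which satisfies the secant equation. We have $r_k=1$ and $\|d_k\|=O(\mu_k)$. By (6), $\nu d_k=-g_k-Ad_k$, so

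$$d_k/\|d_k\|=-g_k/\|g_k\|+O(\mu_k).$$

The direction of $y_k$ is thus close to that of $-Ag_k$, and $g_{k+1}$ is close to $g_k$. The angle bound follows from the choice of $U$. Also

$$\|x_{k+1}-x_0\|^2\le\|x_k-x_0\|^2+O(\mu_k).$$

*Case 2: $k\ge k_0$ and $\mu_k>20w_k$.* Put $\gamma=\sqrt{w_k}=m_k^{-1/4}$, which is small. Let $e$ be a unit vector orthogonal to $g_k$ and $y_{k-1}$. By the angle bound, there are two unit vectors $v\perp y_{k-1}$ with $v^Tg_k=\gamma\|g_k\|$, and they have the form $\pm e+O(\gamma)$. For either of them put

$$B_k^{-1}=A^{-1}+(m_k-4)vv^T.$$

Then A2 holds and $B_k^{-1}y_{k-1}=d_{k-1}$. Moreover,

$$\|s\|=\min\{\mu,1\}\|B^{-1}g\|\ge20\gamma^2\big((m-4)\gamma-4\big)\|g\|\ge10\|g\|/\gamma.$$

By (6), $\|Bs\|\le\|g\|$. Writing $s=B^{-1}(Bs)$, we get $s=\alpha v+z$ with $\|z\|\le4\|g\|$, and hence $|\alpha|>4\|g\|/\gamma$. Since $g^Ts<0$, this forces $\alpha<0$. Thus $s/\|s\|=-v+O(\gamma)$.

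For positive multiples $d$ of $s$ we obtain $f(x)-f(x+d)\le O(\gamma)\|d\|-\|d\|^2/8$. So $s$ is rejected, and $0<\|d_k\|=O(\gamma)$. The vector $d_k$ is nearly orthogonal to $g_{k+1}$, while $d_k^Ty_k\ge\|d_k\|\|y_k\|/4$. This gives the angle bound.

One of the two choices of $v$ makes $(x_k-x_0)^Td_k\le O(\gamma)\|d_k\|$. With this choice,

$$\|x_{k+1}-x_0\|^2\le\|x_k-x_0\|^2+O(w_k).$$

Adding the estimates of both cases gives

$$\|x_k-x_0\|^2=O\Big(\mu_0\sum_{j<k_0}c_2^j+\sum_{j\ge k_0}w_j\Big).$$

This keeps $x_k$ in $U$ when $k_0$ is large and $\mu_0$ is small. ∎

The purpose of the line search in [1] is to save subproblem solutions. Our last result compares it with solving (2) again.

**Theorem 4.** *Suppose that A1, A2 and (C) hold with $M_k=M$ and $m_k=m$. Replace Step 5 by $x_{k+1}=x_k$, $B_{k+1}=B_k$, $\mu_{k+1}=c_1\mu_k$. Then $\|g_k\|\le\varepsilon$ is reached after*

$$O\big((1+M(f_0-f_{\inf})\varepsilon^{-2})\log(2Mm)\big)$$

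*iterations. The implied constant depends only on the parameters of Step 1.*

*Proof.* By (9) and $\Delta_k\le\mu_km\|g_k\|$, a rejection requires $\mu_k\ge\kappa/(Mm)$. Hence $\mu_k\ge\underline\mu:=\min\{\mu_0,c_1\kappa/(Mm)\}$ for all $k$.

Call an accepted iteration *productive* if $a_k\ge\eta_1c_1\kappa/(2M)$. There are $O(M(f_0-f_{\inf})\varepsilon^{-2})$ of these while $\|g_k\|>\varepsilon$.

By Lemma 1, any other accepted iteration has $\mu_k<1$ and $\mu_{k+1}=c_2\mu_k$. It cannot directly follow a rejection, since then $\Delta_k\ge c_1\kappa\|g_k\|/M$. Such iterations therefore come in runs of length $O(\log(2Mm))$, and each run begins at $k=0$ or just after a productive iteration. This bounds the number $N_a$ of accepted iterations.

The number $N_r$ of rejections satisfies $\underline\mu\le\mu_0c_2^{N_a}c_1^{N_r}$. So $N_r=O(N_a+\log(2Mm))$, and the result follows. ∎

By Corollary 1(ii), Algorithm 1 with the radius (3) and steps satisfying (S) needs of the order of $M\sqrt m\,(f_0-f_{\inf})\varepsilon^{-2}$ iterations in the worst case, for small $\varepsilon$. Both methods solve one subproblem per iteration. So the line search raises the worst-case dependence of this count on $m$ from at most logarithmic to $\sqrt m$.

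## IV. CONCLUSIONS

For positive definite models and a positive acceptance threshold, we have found the exact convergence condition and the exact order of complexity of the self-adaptive trust region method with line search. With the radius $\mu_k\|B_k^{-1}g_k\|$ and accurate steps, both are governed by $\sum1/(M_k\sqrt{m_k})$. The multiplicative update of $\mu_k$ attains this order without knowing $M_k$ or $m_k$, and no update that does not see $B_k$ can improve on it.

The lower bounds use specially chosen matrices, so they do not show failure for a particular update formula such as BFGS. Indefinite models, for which the search (5) need not be defined, are not covered.
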